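# THE LIMITS OF LINEAR COMPLEXITY FOR ADAPTIVE MIXING WITH NOISY OR SINUSOIDAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Mixing Algorithm was proposed in the expectation that noise or a sine wave would hardly affect its performance on a spherical quadratic program. We determine how far this holds for the number of iterations needed for $m$-fold improvement in dimension $n$, starting from unit error. A fixed law of independent additive noise that is bounded below, with finite mean and a power-type lower tail, leaves this number at $(3/2+o(1))\,n\ln m$ as $n,m\to\infty$. For every continuous log-concave noise distribution function we prove upper and lower bounds. For Gaussian noise of variance $\sigma^2$ both have order $n\ln m+n^2\sigma^2m^2$. A plane sine wave of any amplitude preserves the noise-free rate bound down to a distance of order $n$ wavelengths from the optimum. For steep waves this distance is sharp up to a logarithmic factor.

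**Key Words:** Random search, Hit-and-Run, noisy optimization, lower bounds.

## 1 Introduction

Random search is of most use when the objective function is too irregular for derivatives to be trusted. Zabinsky and Smith [11] introduced the Adaptive Mixing Algorithm (AMA), which moves to a uniformly chosen improving point on a random line. They analyzed it on the spherical program

$$(P)\qquad \min_{x\in\mathbf R^n}F(x),\qquad F(x)=|x|^2,$$

and, with one parameter estimated by simulation, obtained an iteration count of order $n\ln m$. Their intended application was a perturbation of $(P)$. They named two kinds, noisy data and a sinusoidal component, and expected the AMA to be insensitive to both. In this paper we prove that expectation for some perturbations of each kind, and give lower bounds that show where it fails.

Three lines of earlier work are closest.

(a) Without noise, Zabinsky et al. [12] bound the function evaluations of Improving Hit-and-Run on quadratic programs. Stich, Müller and Gärtner [9] prove linear complexity for random line search on smooth strongly convex functions. Jägersküpper [5] proves a linear lower bound for isotropic directions.

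(b) Arnold and Beyer [1] study a step size method on the noisy sphere in a large-dimension approximation, and emphasize the effect of retaining a luckily low observation. Jebalia, Auger and Hansen [6] prove geometric convergence for suitably bounded multiplicative noise. There the noise vanishes at the optimum, and the step size is given as a multiple of the distance to it.

(c) Kiatsupaibul, Smith and Zabinsky [8] obtain convergence under noise by averaging nearby observations. Zabinsky and Linz [10] bound the complexity of idealized adaptive searches with replication. Belloni et al. [3] show that Hit-and-Run annealing reaches accuracy $\epsilon$ under arbitrary perturbations of size $\epsilon/n$.

We know of no earlier sharp bounds for the unmodified AMA under either perturbation. Our analysis treats the error in the stored function value as a reservoir that exchanges value with the true objective. This picture resembles the demon of Creutz [4], and the idea that noise acts as a temperature appears in [2].

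## 2 Adaptive Mixing Algorithm With Noisy Data

Let $F$ be convex on $\mathbf R^n$, with bounded level sets and minimum zero. Each evaluation at $x$ returns $F(x)+\xi$, where the errors $\xi$ are independent with distribution function $\Phi$. The algorithm knows nothing about the noise and never evaluates a point twice.

**Step 0.** Choose $X_0$, observe $Y_0=F(X_0)+z_0$ with $z_0\sim\Phi$, and set $k=0$.

**Step 1.** Draw a uniformly distributed unit vector $d_k$.

**Step 2.** Draw $(\lambda,z_{k+1})$ from the measure $d\lambda\,\Phi(dz)$, restricted to the set
$$\{(\lambda,z):F(X_k+\lambda d_k)+z<Y_k\}$$
and normalized. Set $X_{k+1}=X_k+\lambda d_k$ and $Y_{k+1}=F(X_{k+1})+z_{k+1}$.

**Step 3.** Increase $k$ by one and go to Step 1.

Step 2 is the outcome of trying uniform points on the line until an observed value beats $Y_k$. This is exact on any segment that contains all possible improving points. For noise that is unbounded below, it is the limit over long segments. Without noise it is Step 2 of [11].

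## 3 Complexity Analysis

### 3.1 Definitions and Notation

Let $q_k=F(X_k)$ be the *true error*, scaled so that $q_0=1$. Following [11], the *iteration count* is
$$K_{\alpha,m}=\min\{k:P(q_k\le 1/m)\ge1-\alpha\}.$$
Throughout, $n\ge4$, $m\ge2$ and $0<\alpha\le1/2$. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute unless subscripted.

For a single iteration we omit $k$ and mark new values with primes. Thus $Y=q+z$. Define
$$g=q-\min_\lambda F(X+\lambda d),\qquad R=z+g,\qquad D=R-z',\qquad s=q'-(q-g).$$
Here $g$ is the gain of an exact, noise-free line search, and $s$ is the height of the new point above the minimum on the line. We have
$$q'=q-g+s,\qquad z'=z+g-D,\qquad Y'=Y-(D-s).\tag{1}$$
Expectations for a single iteration are conditional on the past.

For $\Phi(z)>0$, let $D_z$ have the law of $z-\xi$ given $\xi<z$. Define the *temperature* of the noise by $T(z)=E[D_z]$, and set
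$$\zeta(t)=\sup\{z:\Phi(z)>0,\ T(z)\le t\},$$
$$H(t)=-\ln\Phi(\zeta(t)),\qquad \Delta(t)=E(\xi-\zeta(t))_+ .$$
If the set is empty, put $H(t)=\Delta(t)=\infty$. Thus $H(t)$ measures how far into its lower tail the noise must be driven to reach temperature $t$.

Finally, let $U$ be the squared cosine of the angle between $d$ and a fixed vector. We use the standard facts
$$EU=\frac1n,\qquad EU^2\le\frac3{n^2},\qquad E\frac U{1-U}=\frac1{n-3},$$
$$P(U\ge t)\le2e^{-nt/2},\qquad P(\sqrt U\le t)\le t\sqrt n.$$

### 3.2 Theoretical Analysis

We begin with the distribution of one iteration.

**Lemma 3.0** *Given the past and $d$, the law of $D$ is that of $D_R$ reweighted by a positive, nondecreasing, concave function $\ell$. Hence $D$ is stochastically at least $D_R$. Also $E[s\mid d,D]\le D/2$.*

*On $(P)$ we have $\ell(D)=2\sqrt D$, $g=qU$ and $s=DV^2$, where $V$ is uniform on $(-1,1)$ and independent of $(d,D)$.*

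**Proof:** See Appendix A. ∎

On $(P)$, the lemma and (1) give
$$E[z'+3q']=z+3q-2q/n,$$
whatever the law of the noise. This identity is the source of the constant $3/2$ below.

**Theorem 3.1** *Suppose that $\xi\ge0$, that $E\xi<\infty$, and that $\Phi(t)/t^\gamma$ is nonincreasing on $(0,\infty)$ for some $\gamma\ge0$. Then on $(P)$,*
$$\tfrac32\,[n-C(\gamma+1)]_+\,[\ln m-C\ln(\gamma+2)]_+\ \le\ K_{\alpha,m}\ \le\ \Big\lceil\tfrac32(n+\gamma+1)\ln\frac{(3+E\xi)m}{\alpha}\Big\rceil .$$

**Proof:** See Appendix B. ∎

The case $\gamma=0$ is the noise-free program, for which we claim no novelty. Adding a constant to the noise changes nothing, so uniform noise on any interval is covered with $\gamma=1$. Such noise leaves even the leading constant unchanged, at accuracies arbitrarily far below its amplitude.

The next theorem shows what other noise laws cost.

**Theorem 3.2** *Let $\Phi$ be continuous and log-concave.*

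*(a) Suppose that $E[g]\ge q/\nu$ at every point, for a constant $\nu\ge 1$, and put $\theta=\alpha/(150\nu m)$. Then*
$$K_{\alpha,m}\le C_\alpha\big[\nu\ln\big(m(1+\Delta(\theta))\big)+H(\theta)\big].$$

*(b) On $(P)$, for $n$ larger than an absolute constant,*
$$K_{\alpha,m}\ge\max\Big\{\tfrac12(n-3)\ln m,\ \tfrac1{16}H\Big(\frac C{nm}\Big)\Big\}.$$

**Proof:** See Appendix C. ∎

The hypothesis on $\Phi$ holds for every log-concave density. Part (a) applies to $(P)$ with $\nu=n$. It also applies to any smooth strongly convex function of condition number $\kappa$, with $\nu=\kappa n$, by the usual line search estimate [9].

On $(P)$, the factor $1+\Delta$ can be omitted when $E|\xi|\le1$ and $m\ge n$. Indeed, $\Phi(-4)\le1/4$ and $\Phi(4)\ge3/4$, so concavity gives $\ln\Phi(z)\le(z+4)/8$ for $z\le-4$. Hence $\Delta\le5+8H$ and $n\ln(1+\Delta)\le n\ln(8n)+H$. Both bounds then have the form $n\ln m+H(t)$, with $t$ of order $1/(nm)$.

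### 3.3 Parameter Evaluation

We now evaluate the bounds on $(P)$, for fixed $\alpha$ and large $n$.

For Gaussian noise $N(0,\sigma^2)$, the usual tail estimates give $T(z)\le\sigma^2/|z|$ for $z<0$, with asymptotic equality as $z\to-\infty$. Therefore $1+H(t)$ has order $1+\sigma^2/t^2$, and $\Delta(t)\le\sigma+\sigma^2/t$. In particular $n\ln(1+\Delta(\theta))\le C_\alpha(n+n^2\sigma^2m)$. Theorem 3.2 yields, uniformly in $n$, $m$ and $\sigma$,
$$K_{\alpha,m}=\Theta(n\ln m+n^2\sigma^2m^2).$$
Thus Gaussian noise of any fixed positive variance makes the count quadratic in dimension.

For Laplace noise of scale $\sigma$, we have $T(z)=\sigma$ for $z\le0$. Hence $H(t)=\infty$ for $t<\sigma$, while $H(t)\le\ln2$ and $\Delta(t)\le\sigma$ for $t\ge\sigma$. The count is $\Theta(n\ln m)$ when $\sigma\le\theta$, and infinite when $\sigma>C/(nm)$.

| Noise of scale $\sigma$ | Range in which the count is $O(n)$, for fixed $m$ |
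|---|---|
| Uniform | every fixed $\sigma$ |
| Gaussian | exactly $\sigma=O(n^{-1/2})$ |
| Laplace | up to a threshold of order $n^{-1}$ |

Table 1: Noise Tolerated By The Adaptive Mixing Algorithm

Every exponent larger than one occurs. For the density proportional to $e^{-|z|^a}$, with $a>1$, we have $T(z)\sim|z|^{1-a}/a$ as $z\to-\infty$. Then $H(t)\sim(at)^{-a/(a-1)}$ and $\Delta(t)=O(t^{-1/(a-1)})$ as $t\to0$. For fixed $m$ the count is $\Theta(n^{a/(a-1)})$.

## 4 Sinusoidal Perturbations

### 4.1 A Plane Sine Wave

Now run the original AMA, with exact evaluations, on
$$(S)\qquad \min_{x\in\mathbf R^n} f(x),\qquad f(x)=|x|^2+A\sin^2(\pi x_1/\delta),$$
where $A,\delta>0$. Step 2 samples uniformly from all improving segments of the line. The program has a local minimum within $\delta/2$ of $(j\delta,0,\dots,0)$ for every integer $|j|<A/\delta^2$.

**Theorem 4.1** *Let $X_0$ be any point that is not a critical point of $f$.*

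*(a) For every $\eta>0$ there are $C_\eta$ and $n_\eta$, independent of $A$ and $\delta$, such that for $n\ge n_\eta$ and all $k$,*
$$E f(X_k)\le3f(X_0)\exp\Big(-\frac{k}{(3/2+\eta)n}\Big)+C_\eta n^2\delta^2 .$$

*(b) Let $1\le b\le n$, $A\ge n^{10}e^{b}\delta^2$ and $|X_0|>2n\delta/b$. Then*
$$P\big(|X_k|\le n\delta/b\text{ for some }k\le e^{b/20}\big)\le Cn^{-1/2}+6e^{-b/80}.$$

**Proof:** See Appendix D. ∎

The AMA therefore keeps its noise-free rate bound until it is of order $n$ wavelengths from the optimum, however deep the local minima are. For a wave as in (b), coming closer by a factor $b$ takes superpolynomially many iterations as soon as $b/\ln n\to\infty$.

The wave in (b) may be very small. Take $|X_0|=1$, $b=n$, $\delta=e^{-n}$ and $A=n^{10}e^{-n}$. With probability tending to one, reaching distance $\delta$ takes more than $e^{n/20}$ iterations. Without the wave it takes $O(n^2)$.

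### 4.2 Comparisons Between Results

The Laplace threshold in Table 1 has the same order as the worst-case tolerance in [3]. The Gaussian threshold is larger by a factor $\sqrt n$. Unlike [6], Theorem 3.1 allows noise that persists at the optimum and needs no knowledge of the distance to it. Unlike [8,10], it involves no averaging.

These comparisons concern different measures of effort. As in [11], we count iterations and do not charge for the trials within Step 2. Our lower bounds are also lower bounds on function evaluations. Our upper bounds are not bounds on evaluations, since improving observations become rare as the search proceeds.

## 5 Summary

On spherical programs, the insensitivity expected in [11] holds, including the leading constant, for noise satisfying Theorem 3.1 with fixed parameters. It fails for Gaussian noise of fixed variance, where the iteration count is quadratic in dimension. For log-concave noise, the deciding quantity is the depth in the lower tail at which the temperature falls to the target error divided by $n$. For a steep plane wave, the deciding scale is $n$ wavelengths. A logarithmic gap remains in that scale, and sums of several waves are not treated.

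# Appendix

## A Lemma 3.0

**Proof:** The condition in Step 2 is $s<D$. Let $\ell(D)$ be the length of the interval of the line on which it holds. Since $F$ is convex, $\ell$ is nondecreasing and concave. Integrating over the line gives the stated law of $D$. Reweighting by a nondecreasing function increases a law stochastically.

Given $D$, the new point is uniform on this interval. The graph of $s$ lies below the two segments joining a minimizer to the endpoints, and these have mean height $D/2$.

On $(P)$, let $\tau$ be the signed distance along the line from its point nearest the origin. Then $s=\tau^2$, the interval is $|\tau|<\sqrt D$, and $g=\langle X,d\rangle^2$. ∎

## B Theorem 3.1

**Proof:** Part 1 gives the upper bound. Part 2 bounds the mean logarithmic progress, and Part 3 converts this into the lower bound.

**Part 1 of proof: Upper bound.** For $0<t\le R$ we have $\Phi(t)/\Phi(R)\ge(t/R)^\gamma$. Hence
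$$E[D\mid d]\ge T(R)=\int_0^R\frac{\Phi(t)}{\Phi(R)}\,dt\ge\frac R{\gamma+1}\ge\frac z{\gamma+1}.\tag{2}$$
Put $u=\frac32(n+\gamma+1)$ and $\beta=3-3(\gamma+1)/u$. Then $1<\beta<3$ and $(\beta-1)/n=3/u$. By (1), (2) and Lemma 3.0,
$$E[z'+\beta q']-(z+\beta q)=-(\beta-1)\frac qn-\Big(1-\frac\beta3\Big)ED\le-\frac{z+\beta q}{u}.$$
Thus $Eq_k\le(3+E\xi)e^{-k/u}$, and Markov's inequality gives the upper bound. Since $Y\le z+\beta q\le3Y$, we also have
$$E[Y_k/Y_0]\le3e^{-k/u}.\tag{3}$$

**Part 2 of proof: Mean progress.** Let $\varepsilon=(\gamma+1)/n$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the lower bound is zero. Let $\Pi_k=\ln(Y_0/Y_k)$. Its mean is finite because $Y'\ge YV^2$.

Put $M=z+3q$ and $\bar M=M-2g$. Then $\bar M\ge Y\ge R\ge D$, and
$$\bar M/M\ge1-\tfrac23U,\qquad M'/\bar M=1+(D/\bar M)(3V^2-1).$$
For $0\le x\le1$ we have $E\ln(1+x(3V^2-1))\ge-Cx^2$. For $x\le1/2$ this follows from Taylor's formula and $E[3V^2]=1$. For $x>1/2$ it follows because the argument of the logarithm is at least $V^2$. Also $\ln(1-\frac23U)\ge-\frac23U-U^2$. As $Y\le M\le3Y$, summation gives
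$$E\Pi_k\le\ln3+\frac{2k}{3n}+\frac{3k}{n^2}+C\sum_{j<k}E(D/Y)_j^2.\tag{4}$$

To bound the last sum, put $y=z/Y$, $r=R/Y$ and $h=D-s$. Then $r\le\min\{1,y+U\}$ and
$$0\le y'=\frac{R-h-s}{Y-h}\le r-\frac sY .$$
Hence $y'^2\le r^2-rs/Y$. Moreover $E[rs/Y]=\frac13E[rD/Y]\ge\frac13E(D/Y)^2$. Telescoping yields
$$\frac13\sum_{j<k}E(D/Y)_j^2\le1+\frac2n\sum_{j<k}Ey_j+\frac{3k}{n^2}.$$
By (2), $E\ln(Y/Y')\ge E[h]/Y\ge\frac{2y}{3(\gamma+1)}$. Therefore $\sum_{j<k}Ey_j\le\frac32(\gamma+1)E\Pi_k$. Substituting in (4) and moving the resulting term $C\varepsilon E\Pi_k$ to the left gives
$$E\Pi_k\le(1+C\varepsilon)\frac{2k}{3n}+C.\tag{5}$$

**Part 3 of proof: Lower bound.** By (3), $E(k/u-\Pi_k)_+\le Ee^{k/u-\Pi_k}\le3$. Together with (5), this gives $E(\Pi_k-k/u)_+\le C\varepsilon k/n+C$. So with probability at least $7/8$,
$$\Pi_k\le(1+C\varepsilon)\frac{2k}{3n}+C.$$

For $0<t<1$, Lemma 3.0 gives $P(D\le tR)\le1-(1-t)^\gamma\le(\gamma+1)t$. Thus with probability at least $3/4$ we have both $D\ge R/(8(\gamma+1))$ and $|V|\ge1/8$. Since $q'=(Y-R)+DV^2$, these imply $q'\ge Y/(512(\gamma+1))$.

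As $Y_0\ge1$, with probability at least $5/8$,
$$\ln(1/q_{k+1})\le(1+C\varepsilon)\frac{2k}{3n}+C\ln(\gamma+2).$$
For $k+1=K_{\alpha,m}$, the left side is at least $\ln m$ with probability at least $1/2$. The two events intersect, which proves the lower bound. ∎

## C Theorem 3.2

**Proof:** Part 1 records properties of the noise. Parts 2 to 4 prove (a), and Part 5 proves (b).

**Part 1 of proof: The temperature.** We have $P(D_z>t)=\Phi(z-t)/\Phi(z)$. By log-concavity, this is nondecreasing in $z$ and decays at least exponentially in $t$. Hence $T$ is finite, continuous and nondecreasing. It tends to infinity with $z$, so $T(\zeta(t))=t$ whenever $H(t)<\infty$. Also $(T\Phi)'=\Phi$, and
$$ED_z^2=2\int_0^\infty T(z-t)\frac{\Phi(z-t)}{\Phi(z)}\,dt\le2T(z)^2,\tag{6}$$
where the integrand is zero when $\Phi(z-t)=0$. Lemma 3.0 gives $ED\ge T(z)$.

**Part 2 of proof: A drift inequality.** For $t$ with $H(t)<\infty$, define
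$$N_t=\tfrac32q+(z-\zeta(t))_+ .$$
Let $a=\min\{R,\zeta(t)\}$. Then
$$(z'-\zeta(t))_+=(R-\zeta(t))_+-D+(a-z')_+,$$
and $(R-\zeta(t))_+\le(z-\zeta(t))_++g$.

Given $d$ and $z'<a$, the variable $x=a-z'$ has the law of $D_a$ weighted by $\ell(R-a+x)$. By concavity, this weight divided by $x$ is nonincreasing. The mean of $x$ is therefore at most its mean under the weight $x$. By (6), that mean is $ED_a^2/ED_a\le2T(a)\le2t$. Using $Es\le ED/2$, we obtain
$$EN_t'-N_t\le-\tfrac12Eg-\tfrac14ED+2t\le-\frac q{2\nu}-\frac{T(z)}4+2t.\tag{7}$$

**Part 3 of proof: Time to reach a low temperature.** We may assume that $H(\theta)$ and $\Delta(\theta)$ are finite. Put $N=N_\theta$ and $w=q/\nu+T(z)$. Let $k_*$ be the first iteration with $w\le16\theta$. Before $k_*$, (7) gives $EN'-N\le-w/8$.

We rescale $N$ as in variable drift analysis [7]. Let
$$t_j=16\theta\,2^j,\qquad B_j=\tfrac32\nu t_j+\zeta(t_j)-\zeta(\theta).$$
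Let $\Psi$ be continuous with $\Psi(0)=0$, slope $1/t_0$ on $[0,B_1]$, and slope $1/t_j$ on $(B_j,B_{j+1}]$ for $j\ge1$. It is concave.

If $w\le t_j$, then $N\le B_j$. Hence before $k_*$ the slope of $\Psi$ at $N$ is at least $1/w$, and $E\Psi(N')\le\Psi(N)-1/8$. It follows that $Ek_*\le8E\Psi(N^{(0)})$, where $N^{(0)}$ is the initial value of $N$.

Let $J\ge1$ be the least integer with $\frac32\nu t_J\ge N^{(0)}$. Since $T\le2t_j$ below $\zeta(t_{j+1})$, and $1/T=(\ln(T\Phi))'$,
$$\Psi(N^{(0)})\le\Psi(B_J)\le3\nu J+2\int_{\zeta(\theta)}^{\zeta(t_J)}\frac{dz}{T(z)}\le3\nu J+2\ln\frac{t_J}\theta+2H(\theta).$$
Now $J\le C\ln(2+N^{(0)}/(\nu\theta))$ and $EN^{(0)}=\frac32+\Delta(\theta)$. Jensen's inequality gives
$$Ek_*\le C_\alpha\big[\nu\ln\big(m(1+\Delta(\theta))\big)+H(\theta)\big].\tag{8}$$

**Part 4 of proof: The error stays small.** Put $\tilde N=N_{16\theta}$. At $k_*$ we have $q\le16\nu\theta$ and $z\le\zeta(16\theta)$, so $\tilde N\le24\nu\theta$. Since $z\le Y$ and $Y$ decreases, $(z-\zeta(16\theta))_+\le16\nu\theta$ at all later times. Then (7) gives
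$$E\tilde N'-\tilde N\le-\frac{\tilde N-112\nu\theta}{3\nu}.$$
Conditional on the history up to $k_*$, the mean of $\tilde N$ therefore never exceeds $112\nu\theta$. By Markov's inequality,
$$P(q_k>1/m,\ k_*\le k)\le75\nu\theta m=\alpha/2.$$
For $k\ge2Ek_*/\alpha$ we also have $P(k_*>k)\le\alpha/2$. With (8), this proves (a).

**Part 5 of proof: Lower bound.** On $(P)$,
$$q_{j+1}=(1-U_j)q_j+s_j,\qquad E[-\ln(1-U_j)]\le\frac1{n-3}.\tag{9}$$
Dropping $s_j$ compares the algorithm with exact line search, as in [5]. It gives $P(q_k\le1/m)\le k/((n-3)\ln m)$, which proves the first bound.

For large $n$, it remains to consider $n/4\le k\le H(t)/16$. Here $t=C_1/(nm)$, with $C_1$ chosen below.

Hölder's inequality and (6) give $E\sqrt{D_R}\ge\sqrt{T(R)/2}$. Before reweighting by $\sqrt D$, the ratio $\Phi(z')/\Phi(R)$ is uniform on $(0,1)$. By Cauchy–Schwarz,
$$P\big(\Phi(z')\le p\,\Phi(R)\mid d\big)\le\frac{\sqrt{p\,T(R)}}{E\sqrt{D_R}}\le\sqrt{2p}.$$
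So the nonnegative variable $\ln(\Phi(R)/\Phi(z'))$ has mean at most $2+\ln2<3$. Since $R\ge z$ and $E[-\ln\Phi(z_0)]=1$,
$$E\max_{j\le k}\,[-\ln\Phi(z_j)]\le1+3k\le4k.$$
With probability at least $3/4$, therefore, $T(z_j)>t$ for all $j\le k$. If $H(t)=\infty$, this holds surely.

Whenever $T(z)>t$, Lemma 3.0, (6) and the Paley–Zygmund inequality give $P(D\ge t/2)\ge1/8$. Hence $P(s\ge t/8)\ge1/16$.

Consider the last $L=\lfloor n/4\rfloor$ iterations before $k$. By Azuma's inequality, with probability tending to one as $n\to\infty$, at least $L/32$ of them have $s\ge t/8$ or $T(z)\le t$. By (9), the product of $1-U_j$ over these iterations is at least $e^{-3}$ with probability at least $7/8$.

For large $n$, all three events hold together with probability greater than $1/2$. On their intersection, (9) gives $q_k\ge e^{-3}Lt/256$. This exceeds $1/m$ for a suitable absolute $C_1$. ∎

## D Theorem 4.1

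**Proof:** Part 1 replaces Lemma 3.0 by two estimates, and Part 2 proves (a). Parts 3 and 4 prove (b).

Rescale so that $\delta=1$. Write $q=|X|^2$, let $z$ be the value of the wave at $X$, and put $Y=q+z$, $g=\langle X,d\rangle^2$, $R=z+g$ and $h=Y-Y'$. The critical points are finite in number and are almost surely never visited. Thus the improving set is almost surely nonempty.

**Part 1 of proof: One line.** Use the coordinate $\tau$ of Appendix A, so that $s=\tau^2$. Along the line, the wave $z(\tau)$ has period $p=1/|d^{(1)}|$, where $d^{(1)}$ is the first coordinate of $d$. The new point is uniform on
$$I=\{\tau:\tau^2+z(\tau)<R\}.$$

Condition on $\tau$ modulo $p$. This fixes $D=R-z(\tau)$, and $\tau$ is uniform on the points of a progression of step $p$ in $(-\sqrt D,\sqrt D)$. Their number is at least $\max\{1,2\sqrt D/p-1\}\ge\sqrt D/p$.

We have $h-2s=D-3\tau^2$. This function, extended by zero outside the interval, has integral zero and total variation $10D$. Its sum over the progression is therefore at most $10D$ in absolute value. Since $D\le R$,
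$$|E[h-2s\mid d]|\le\min\{2R,\ 10p\sqrt R\}.\tag{10}$$

Let $\varphi(t)=\frac2\pi\arcsin\sqrt{\min\{t/A,1\}}$ be the fraction of a period on which $z<t$. Then $\varphi(t/4)\ge\varphi(t)/\pi$. Suppose that $R\ge16p^2$, and let $I_0=\{\tau:\tau^2<R/4,\ z(\tau)<R/4\}$. Counting periods gives
$$|I|\le\tfrac94\sqrt R\,\varphi(R),\qquad |I_0|\ge\tfrac3{4\pi}\sqrt R\,\varphi(R).\tag{11}$$
On $I_0\subset I$ we have $h>R/2$, so $E[h\mid d]\ge R/20$. Consequently, in all cases,
$$E[h\mid d]\ge(R-16p^2)/20.\tag{12}$$

**Part 2 of proof: Upper bound.** Let $\bar R=ER=z+q/n$, so that $ER^2\le3\bar R^2$. Fix $\varepsilon\le1/16$. The event $p>\sqrt n/\varepsilon$ has probability at most $\varepsilon$. By Cauchy–Schwarz, it contributes at most $2\sqrt\varepsilon\,\bar R$ to $ER$. Off this event, use $10p\sqrt R\le\sqrt\varepsilon R+25p^2/\sqrt\varepsilon$. Then (10), (12) and $h\ge0$ give
$$|E[h-2s]|\le5\sqrt\varepsilon\,\bar R+C_\varepsilon n,\qquad Eh\ge\bar R/40-C_\varepsilon n.$$

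Choose $\beta\in(1,3)$ with $\beta/(\beta-1)=3/2+\eta$, and then choose $\varepsilon$ with $5\sqrt\varepsilon\le(3-\beta)/160$. For $M=z+\beta q$ we have $M'-M=-h+(\beta-1)(s-g)$. Hence
$$EM'-M\le-\frac{3-\beta}2Eh+|E[h-2s]|-(\beta-1)\frac qn\le-\frac{3-\beta}{160}z-(\beta-1)\frac qn+C_\eta n.$$
For $n\ge n_\eta$, it follows that
$$EM'\le\Big(1-\frac1{(3/2+\eta)n}\Big)M+C_\eta n.\tag{13}$$
Iterating and using $Y\le M\le3Y$ proves (a).

**Part 3 of proof: The search enters the troughs while still far from the optimum.** We may assume that $n$ is large. Put $r=n/b$, so that $1\le r\le n$. Let $k_*$ be the first iteration with $Y\le n^8$.

Consider an iteration with $Y>n^8$. Except with probability $\sqrt n\,Y^{-1/4}$, we have $p\le Y^{1/4}$. In that case, the event $q'\le4r^2$ requires both $|\tau|\le2r$ and
$$R=Y-(q-g)\ge Y/2\ge16p^2.$$
The part of $I$ with $|\tau|\le2r$ has length at most $(4r+p)\varphi(R)\le5Y^{1/4}\varphi(R)$. By (11),
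$$P(q'\le4r^2)\le C\sqrt n\,Y^{-1/4}.$$

Apply (13) with $\eta=1/2$, so that $\beta=2$. While $Y\in(y,2y]$, with $y\ge n^8$, we have $0\le M\le4y$ and $EM'-M\le-y/(4n)$. Since $Y$ decreases, the expected number of iterations in this range is at most $16n$. In particular, $k_*$ is finite almost surely. Summing over $y=2^jn^8$, $j\ge0$, gives
$$P(|X_k|\le2r\text{ for some }k\le k_*)\le Cn^{-1/2}.\tag{14}$$

**Part 4 of proof: Moves between troughs seldom help.** From $k_*$ on, the first coordinate lies within $w/2$ of an integer, where
$$w=\sqrt{n^8/A}\le n^{-1}e^{-b/2}.$$
Each step therefore changes this coordinate either by at most $w$ or by at least $1/2$. Put $L=e^{b/20}$. In each of the next $\lfloor L\rfloor$ iterations, consider three events.

1. $|X|>2r$ and $|X'|\le\sqrt3\,r$. This requires $U\ge1/4$, where $U=g/q$. Its probability is at most $2e^{-n/8}$.

2. $|X'|<|X|\le2r$, and the first coordinate changes by at least $1/2$. A step that reduces $|X|$ has length less than $2|\langle X,d\rangle|$. So this event requires $\sqrt U\,|d^{(1)}|\ge b/(8n)$. One of the two squared cosines is then at least $b/(8n)$, which has probability at most $4e^{-b/16}$.

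3. $|d^{(1)}|<2Lw$. This has probability at most $2Lw\sqrt n$.

The probability that any of these occurs is at most
$$6Le^{-b/16}+2L^2w\sqrt n\le6e^{-b/80}+2n^{-1/2}.$$

Suppose that none occurs, and that the event in (14) does not occur. Every entrance into the ball of radius $2r$ then lands outside radius $\sqrt3\,r$. Inside that ball, every step that reduces $|X|$ has length at most $w/|d^{(1)}|\le r/(2L)$. Hence $|X_k|\ge\sqrt3\,r-r/2>r$ for all $k\le k_*+L$, which proves (b). ∎
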